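# Attainable Risks and Optimal Ridge Estimators of a Well-Conditioned Covariance Matrix in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal covariance matrix of dimension $p$ is to be estimated from $n<p$ observations under the invariant quadratic loss. Kubokawa and Inoue (2012) approximated the risks of ridge estimators and asked for a ridge function that secures an improvement when $p>n$. Suppose that the eigenvalues lie in a fixed known positive interval, $n\to\infty$ and $p/n\to\infty$. After passing to a subsequence that fixes the growth rate, we determine all continuous bounds on the limiting risk per dimension that any estimator can meet, and show that a ridge estimator meets each of them. The answer changes at the sample sizes $n\asymp p^{1-2/j}$, $j=3,4,\ldots$. At these sizes the problem reduces to one with a single normal observation. Between them, a statistic built from two Gauss-type quadrature rules guarantees the largest possible fraction of the risk reduction of the oracle ridge. For $n=O(p^\delta)$, $\delta<1$, the characterization extends to the Stein loss. When the interval is unknown and $p>n\to\infty$, a risk reduction of order $p$ on every interval is possible if and only if $\log n/\log p\to1$.

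*Key words and phrases:* Covariance matrix, Gauss quadrature, high dimension, limit experiment, minimax regret, ridge estimator, risk comparison, Stein loss, Wishart distribution.

## 1 Introduction

The best multiple of the sample covariance matrix is inadmissible under the invariant quadratic loss, as shown by Haff (1980) in the nonsingular case and by Konno (2009) in the singular case. When the dimension and the sample size are proportional, asymptotically optimal shrinkage rules are known for many losses; see Ledoit and Wolf (2018), Ding, Li and Yang (2024) and Bodnar, Derumigny and Parolya (2026). Donoho and Feldman (2022) treated disproportionate growth in spiked models. For a general spectrum and a dimension much larger than the sample size, the risk is governed by the value that an estimator takes on the null space of the sample covariance matrix. The best value depends on the unknown precision matrix.

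Let $X=(x_1,\ldots,x_n)$ have independent $\mathcal N_p(0,\Sigma)$ columns, and put $V=XX'$. An estimator $\widehat\Sigma$ is a symmetric matrix depending on $X$, and its risk is
$$R_1(\Sigma,\widehat\Sigma)=E\,\mathrm{tr}[(\widehat\Sigma\Sigma^{-1}-I)^2].$$
The best multiple of $V$ is $\widehat\Sigma_0=c_1V$, where $c_1=1/(n+p+1)$, with risk $p(p+1)c_1$. Let $\Delta_1$ be the risk of the ridge estimator $c_1(V+d\widehat\Lambda)$ minus that of $\widehat\Sigma_0$. Theorem 1 of Kubokawa and Inoue (2012) states that, if $\widehat\Lambda$ is suitably consistent for $\Lambda$, the leading term of $\Delta_1$ is
$$\frac{pd}{(n+p)^2}\Big\{\frac dp\,\mathrm{tr}[(\Lambda\Sigma^{-1})^2]-2\,\mathrm{tr}[\Lambda\Sigma^{-1}]\Big\}.\tag{1.1}$$
The choice $d=p$ allows a reduction of order $p$, but the sign of (1.1) then depends on $\Sigma$. Their Section 7 leaves open whether some statistic $\widehat\Lambda$ makes the sign favorable when $p>n$.

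This paper strengthens that theorem from an evaluation of given ridge estimators to a description of what all estimators can achieve. For eigenvalues in a fixed positive interval, $n\to\infty$ and $n=O(p^\delta)$ with $\delta<1$, Theorem 2 gives a necessary and sufficient condition for a continuous limiting risk bound to be attainable at each growth rate. It also shows that ridge estimators always suffice. Theorem 3 gives the optimal ridge explicitly away from the critical sample sizes. Theorem 4 answers the question above, understood as asking for a reduction of order $p$ on every fixed interval.

Several ingredients are due to others. The moment estimators, and the sample size $p^{1-2/j}$ for the $j$-th spectral moment of an unrestricted covariance matrix, come from Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). The positive half of Theorem 4 adapts the consistency argument of the latter paper. Chételat and Wells (2019) found phase transitions at the same sizes for the Wishart law with identity covariance. The first transition was studied by Bubeck, Ding, Eldan and Rácz (2016), Rácz and Richey (2019) and Brennan, Bresler and Huang (2022). Liu (2026) used moment-preserving spectral paths and cycle sums in a quantum lower bound. The quadrature theory is classical (Karlin and Studden (1966), Krein and Nudelman (1977)), and Bai and Golub (1997) applied it to traces of inverses. The passage to a limit experiment follows Le Cam's method. The main technical step here is Lemma 3, which identifies that experiment for spectra that are far apart but share their estimable moments.

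Section 2 gives a finite-sample form of (1.1). Section 3 contains the main results, and Section 4 treats the Stein loss. An example and remarks follow in Sections 5 and 6. The lemmas are proved in the appendix.

## 2 A Finite-Sample Result for Ridge Estimators

For a distribution $H$ with compact support in $(0,\infty)$, we write
$$a_j=\int t^j\,dH,\qquad b_j=\int t^{-j}\,dH,\qquad \lambda^*=\frac{b_1}{b_2},$$
$$r(\lambda,H)=\int\Big(\frac\lambda t-1\Big)^2dH=1-\frac{b_1^2}{b_2}\Big\{1-\Big(\frac{\lambda}{\lambda^*}-1\Big)^2\Big\}.\tag{2.1}$$
For a matrix $\Sigma$ these symbols refer to $H_\Sigma$, the empirical distribution of its eigenvalues. We start with an elementary refinement of (1.1).

**Theorem 1** *Let $\widehat\Lambda$ have finite second moments and take values in a fixed $q$-dimensional linear space of symmetric matrices. Put $v=E\,\mathrm{tr}[\{(\widehat\Lambda-E\widehat\Lambda)\Sigma^{-1}\}^2]/p$. Then, for all $n$, $p$, $\Sigma$ and $d>0$,*
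$$\Big|\Delta_1-c_1^2d\,E\big\{d\,\mathrm{tr}[(\widehat\Lambda\Sigma^{-1})^2]-2(p+1)\mathrm{tr}[\widehat\Lambda\Sigma^{-1}]\big\}\Big|\le2c_1^2d\sqrt{2npqv}.$$

For $v=O(1/n)$, this bound is smaller than the corresponding remainder of Kubokawa and Inoue by a factor of order at least $p/\sqrt q$.

Now put $w=(p+1)c_1$ and consider
$$\widehat\Sigma(\hat\lambda)=c_1\{V+(p+1)\hat\lambda I\}.$$
This is the case $d=p$ with $\widehat\Lambda=(1+1/p)\hat\lambda I$. We allow $\hat\lambda$ to depend on $X$. By sufficiency and convexity, $E[\hat\lambda\mid V]$ is a statistic based on $V$ that does at least as well.

By Theorem 1, the best nonrandom value is the oracle $\lambda^*$, which reduces the risk by exactly $pw^2b_1^2/b_2$. We define the efficiency of any estimator as
$$\mathrm{Eff}(\Sigma,\widehat\Sigma)=\frac{R_1(\Sigma,\widehat\Sigma_0)-R_1(\Sigma,\widehat\Sigma)}{pw^2b_1^2/b_2}.$$
Theorem 1 with $q=1$ and $d=p+1$ gives
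$$\Big|\mathrm{Eff}(\Sigma,\widehat\Sigma(\hat\lambda))-1+E\Big(\frac{\hat\lambda}{\lambda^*}-1\Big)^2\Big|\le\frac{2b_2}{(p+1)b_1^2}\Big\{\frac{2n}{p}\,b_2\mathrm{Var}(\hat\lambda)\Big\}^{1/2}.\tag{2.2}$$

**Proof of Theorem 1.** Let $W=\Sigma^{-1/2}V\Sigma^{-1/2}$ and $\widehat\Gamma=\Sigma^{-1/2}\widehat\Lambda\Sigma^{-1/2}$. Since $c_1W-I=c_1\{W-nI-(p+1)I\}$, the expression inside the absolute value equals
$$2c_1^2d\,E\,\mathrm{tr}[(W-nI)(\widehat\Gamma-E\widehat\Gamma)].$$
Expand $\widehat\Gamma$ in an orthonormal basis $B_1,\ldots,B_q$ of the space containing it. Each $\mathrm{tr}[WB_j]$ has variance $2n$, so the Cauchy–Schwarz inequality gives the bound. ■

## 3 Attainable Risks under Quadratic Loss

### 3.1 The general result

Fix $0<\alpha<\beta$ and let $\mathcal S_p=\mathcal S_p(\alpha,\beta)=\{\Sigma:\alpha I\le\Sigma\le\beta I\}$. Let $\mathcal P$ be the set of distributions on $[\alpha,\beta]$, which is compact in the weak topology. If $n\le p$ and $\hat\lambda\in[\alpha,\beta]$, then (2.1) and (2.2) give, uniformly on $\mathcal S_p$,
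$$R_1(\Sigma,\widehat\Sigma(\hat\lambda))/p=E\,r(\hat\lambda,H_\Sigma)+O(n/p).\tag{3.1}$$

A continuous function $\rho$ on $\mathcal P$ is called *attainable* if some sequence of estimators satisfies
$$\limsup_{p\to\infty}\sup_{\Sigma\in\mathcal S_p}\{R_1(\Sigma,\widehat\Sigma)/p-\rho(H_\Sigma)\}\le0.\tag{3.2}$$
The growth rate is described by the following condition.

(A) $n\to\infty$ and, for a fixed integer $k\ge2$, $\ n^k/p^{k-2}\to\infty$ and $n^{k+1}/p^{k-1}\to\tau\in[0,\infty)$.

Condition (A) implies $n/p\to0$. Every sequence with $n\to\infty$ and $n=O(p^\delta)$, $\delta<1$, has a subsequence satisfying it. For $n\sim p^\delta$, it holds with $k<2/(1-\delta)\le k+1$, and $\tau=0$ unless $2/(1-\delta)$ is an integer.

Put $\boldsymbol a(H)=(a_1,\ldots,a_k)$, and let
$$\mathcal M_k=\boldsymbol a(\mathcal P),\qquad\mathcal P(m)=\{H\in\mathcal P:\boldsymbol a(H)=m\}.$$
Let $Z$ be standard normal with density $\varphi$. For $m\in\mathcal M_k$ and measurable $g:\mathbb R\to[\alpha,\beta]$, define
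$$\gamma(m)=\Big\{\frac{\tau}{2(k+1)m_2^{k+1}}\Big\}^{1/2},\qquad\mu(H)=\gamma(\boldsymbol a(H))\,a_{k+1}(H),$$
$$\mathcal R(g,H)=E\,r\big(g(\mu(H)+Z),H\big).$$
Finally, let $G=X'X$, $(n)_j=n(n-1)\cdots(n-j+1)$ and
$$\hat a_j=\frac1{p\,(n)_j}\sum_{\nu_1,\ldots,\nu_j\ \mathrm{distinct}}G_{\nu_1\nu_2}G_{\nu_2\nu_3}\cdots G_{\nu_j\nu_1}.$$
We write $\tilde m$ for the Euclidean projection of $(\hat a_1,\ldots,\hat a_k)$ on the compact convex set $\mathcal M_k$.

**Theorem 2** *Assume* (A). *For a continuous function $\rho$ on $\mathcal P$, the following are equivalent.*

(1) *$\rho$ is attainable.*

(2) *$\rho$ is attained by ridge estimators $\widehat\Sigma(\hat\lambda)$, where $\hat\lambda\in[\alpha,\beta]$ is a function of $\hat a_1,\ldots,\hat a_{k+1}$.*

(3) *For each $m\in\mathcal M_k$ there is a measurable $g:\mathbb R\to[\alpha,\beta]$ such that $\mathcal R(g,H)\le\rho(H)$ for all $H\in\mathcal P(m)$.*

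In the limit, therefore, the statistician knows $k$ moments of the spectrum, observes the next one with normal noise, and chooses one number. When $\tau=0$ the observation carries no information, and $g$ can be taken constant by Jensen's inequality.

Applying the theorem along subsequences to $\rho=1-e\,b_1^2/b_2$, with $e$ constant, gives the exact minimax loss of efficiency.

**Corollary 1** *Under* (A),
$$\lim_{p\to\infty}\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal S_p}\{1-\mathrm{Eff}(\Sigma,\widehat\Sigma)\}=\sup_{m\in\mathcal M_k}\inf_g\sup_{H\in\mathcal P(m)}E\Big\{\frac{g(\mu(H)+Z)}{\lambda^*(H)}-1\Big\}^2.$$

The proof of Theorem 2 rests on three lemmas.

**Lemma 1** (1) *For $\Sigma\le\beta I$ and $j\le n$, we have $E\hat a_j=a_j$ and*
$$\mathrm{Var}(\hat a_j)\le2\beta^{2j}p^{-2}\big[\{1+j(p+1)/n\}^j-1\big].$$
(2) *Assume* (A) *with $\tau>0$. If $\Sigma\in\mathcal S_p$ and $H_\Sigma\to H$, then $\gamma(\boldsymbol a(H))\hat a_{k+1}$ converges in law to $\mu(H)+Z$.*

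**Lemma 2** *Let $n<p$. For every estimator $\widehat\Sigma$ there is a statistic $\hat\lambda(G)\in[\alpha,\beta]$ such that, for all $\Sigma\in\mathcal S_p$,*
$$\sup_{O\ \mathrm{orthogonal}}R_1(O\Sigma O',\widehat\Sigma)\ge p\,E_\Sigma\, r(\hat\lambda,H_\Sigma)-Cn,$$
*where $C$ depends only on $\beta/\alpha$.*

**Lemma 3** *Let $k\ge2$, $n\to\infty$ and $n^{k+1}/p^{k-1}\to\tau<\infty$. Let $H_1,\ldots,H_J\in\mathcal P(m)$ and $0<\varepsilon<1$, and let $U$ be uniform on $k$ distinct points of $(\alpha,\beta)$. Put*
$$H_j^\varepsilon=(1-\varepsilon)H_j+\varepsilon U,\qquad\mu_j=\mu(H_j^\varepsilon),\qquad Y=\gamma(\boldsymbol a(H_1^\varepsilon))\,\hat a_{k+1}.$$
*Then there are diagonal matrices $D_j\in\mathcal S_p$ with $H_{D_j}\to H_j^\varepsilon$ such that*
$$E_{D_j}\Big[\frac{f_p(G)}{\varphi(Y-\mu_j)}\Big]-E_{D_1}\Big[\frac{f_p(G)}{\varphi(Y-\mu_1)}\Big]\to0\tag{3.3}$$
*whenever the $f_p$ are uniformly bounded and vanish for $Y$ outside a fixed bounded set. If a closed subinterval supports $H_1$ and has the atoms of $U$ in its interior, the diagonal entries of $D_1$ can be taken in that subinterval.*

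For $\tau=0$ we have $Y=\mu_j=0$, and (3.3) says that the total variation distances between the laws of $G$ tend to zero.

**Proof of Theorem 2.** The functional $\mathcal R(g,H)$ is convex in $g$. It is continuous in $H$, uniformly in $g$, because $\mathcal N(\mu,1)$ is continuous in total variation. Since $\mu$ is bounded and $r$ is Lipschitz in $\lambda$, it is also Lipschitz in $g$ for the norm of $L^2(\varphi)$, uniformly in $H$. Clearly (2) implies (1).

Assume (3) and fix $\varepsilon>0$. For each $m$, choose a continuous $g_m$, constant if $\tau=0$, with $\mathcal R(g_m,H)<\rho(H)+\varepsilon$ on $\mathcal P(m)$. The distributions violating this inequality form a compact set. The inequality therefore holds whenever $\boldsymbol a(H)$ lies in some neighborhood of $m$.

Combine the $g_m$ by a finite partition of unity on $\mathcal M_k$ subordinate to these neighborhoods. This gives a continuous function $g(m,y)$, and by convexity
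$$\mathcal R(g(\boldsymbol a(H),\cdot),H)\le\rho(H)+\varepsilon\quad\text{for all }H\in\mathcal P.$$
Take $\hat\lambda=g(\tilde m,\gamma(\tilde m)\hat a_{k+1})$. If $H_\Sigma\to H$ along a subsequence, then Lemma 1 and (3.1) show that $R_1/p$ converges to the left side of the last display. Since $\mathcal P$ is compact, the left side of (3.2) is at most $\varepsilon$. Letting $\varepsilon$ decrease slowly with $p$ proves (2).

Assume (1), and let $\hat\lambda$ be given by Lemma 2. Fix $H_1,\ldots,H_J\in\mathcal P(m)$ and $\varepsilon$, and apply Lemma 3. Along a subsequence, the law of $(\hat\lambda,Y)$ under $D_j$ converges to some $Q_j$ for each $j$. By Lemma 2 and (3.2),
$$\int r(\lambda,H_j^\varepsilon)\,Q_j(d\lambda,dy)\le\rho(H_j^\varepsilon).$$
Apply (3.3) to continuous functions of $(\hat\lambda,Y)$ with compact support. It shows that the measure $Q_j(d\lambda,dy)/\varphi(y-\mu_j)$ does not depend on $j$. The $Q_j$ thus have a common conditional distribution of $\lambda$ given $y$.

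If $\tau>0$, let $g(y)$ be its mean, and note that $y\sim\mathcal N(\mu_j,1)$ under $Q_j$ by Lemma 1. If $\tau=0$, the $Q_j$ coincide, and we let $g$ be the constant mean of $\lambda$. In both cases Jensen's inequality gives $\mathcal R(g,H_j^\varepsilon)\le\rho(H_j^\varepsilon)$ for all $j$.

Since $\varepsilon$ is arbitrary, continuity in $H$ shows that the sets
$$\{g:\mathcal R(g,H)\le\rho(H)+c\},\qquad H\in\mathcal P(m),\ c>0,$$
have the finite intersection property. They are bounded, closed and convex in $L^2(\varphi)$, hence weakly compact. Any point of their intersection satisfies (3). ■

### 3.2 Case of $\tau=0$

We use the following facts from Karlin and Studden (1966, Chapter II). If $m$ is a boundary point of $\mathcal M_k$, then $\mathcal P(m)$ has a single element. If $m$ is an interior point, then $\mathcal P(m)$ contains exactly two distributions with $k+1$ atoms, where interior atoms are counted twice and endpoints once. These are the Gauss and Lobatto rules for odd $k$, and the two Radau rules for even $k$.

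Exactly one of the two has an atom at $\alpha$. Call it $H_-$ and call the other $H_+$. At a boundary point, let both symbols denote the single element. Put $\lambda_\pm(m)=\lambda^*(H_\pm)$.

**Lemma 4** *For all $H\in\mathcal P(m)$, we have $\lambda_-(m)\le\lambda^*(H)\le\lambda_+(m)$. The functions $\lambda_\pm$ are Lipschitz on $\mathcal M_k$.*

Define
$$\lambda_Q=\frac{2\lambda_-\lambda_+}{\lambda_-+\lambda_+},\qquad\eta=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},\qquad\hat\lambda_Q=\lambda_Q(\tilde m),$$
and let $\theta>0$ be given by $\cosh\theta=(\beta+\alpha)/(\beta-\alpha)$.

**Theorem 3** (1) *There is a constant $C=C(k,\alpha,\beta)$ such that, for $2\le k\le n\le p$ and all $\Sigma\in\mathcal S_p$,*
$$\mathrm{Eff}(\Sigma,\widehat\Sigma(\hat\lambda_Q))\ge1-\eta^2(\boldsymbol a(H_\Sigma))-C(p^{k-2}/n^k)^{1/2}.$$

(2) *Assume* (A) *with $\tau=0$, and let $e$ be continuous on $\mathcal M_k$. If some estimators satisfy $\mathrm{Eff}(\Sigma,\widehat\Sigma)\ge e(\boldsymbol a(H_\Sigma))-o(1)$ uniformly on $\mathcal S_p$, then $e(m)\le1-\eta^2(m)$ for every $m$. The limit in Corollary 1 is $\eta_k^2$, where $\eta_k=\max_m\eta(m)$.*

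(3) *With $\chi_k=(k+1)\tanh\theta/\sinh\{(k+1)\theta\}$, we have $\chi_k\le\eta_k\le10\chi_k$.*

Thus one statistic gives the best guarantee at every value of the moments simultaneously. Since $1-\eta^2\ge4\alpha\beta/(\alpha+\beta)^2$, part (1) also gives exact dominance over $\widehat\Sigma_0$ on $\mathcal S_p$ once $n^k/p^{k-2}$ exceeds a constant.

**Proof.** By Lemma 4, the minimum over $\lambda$ of $\max_{H\in\mathcal P(m)}|\lambda/\lambda^*(H)-1|$ is $\eta(m)$, and it is attained at $\lambda_Q(m)$. Projection on $\mathcal M_k$ is a contraction, so Lemmas 1 and 4 give
$$E\{\hat\lambda_Q-\lambda_Q(\boldsymbol a(H_\Sigma))\}^2=O(p^{k-2}/n^k).$$
Now (1) follows from (2.2).

In (2), the function $\rho=1-e(\boldsymbol a)b_1^2/b_2$ is attainable. By Theorem 2 and (2.1), for each $m$ some constant $\lambda$ satisfies $e(m)\le1-(\lambda/\lambda^*(H)-1)^2$ on $\mathcal P(m)$. Hence $e(m)\le1-\eta^2(m)$. The value in Corollary 1 follows from the same minimization. Part (3) is proved in Section A.4. ■

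### 3.3 Case of an unknown interval

The next statistic does not involve $\alpha$ or $\beta$. Let
$$K=\big\lceil\{\log n/\log(2+p/n)\}^{1/2}\big\rceil,\qquad B=\sqrt K\,\hat a_1,\qquad\hat a_0=1,$$
$$\hat e_j=\sum_{h=0}^j\binom jh\frac{\hat a_h}{(-B)^h},\qquad\hat b_1=\frac1B\sum_{j=0}^K\hat e_j,\qquad\hat b_2=\frac1{B^2}\sum_{j=0}^K(j+1)\hat e_j.$$
Let $\hat\lambda_A$ be the point of $[\hat a_1/n,\hat a_1]$ nearest to $\hat b_1/\hat b_2$, with $\hat\lambda_A=\hat a_1$ if $\hat b_2=0$.

**Theorem 4** *Let $p>n\to\infty$.*

(1) *If $\log n/\log p\to1$, then $\mathrm{Eff}(\Sigma,\widehat\Sigma(\hat\lambda_A))\to1$ uniformly on $\mathcal S_p(\alpha,\beta)$, for all fixed $0<\alpha<\beta$. If also $n/p\to0$, a continuous $\rho$ is attainable if and only if $\rho\ge1-b_1^2/b_2$ on $\mathcal P$.*

(2) *Suppose that $\liminf\log n/\log p<1$, and that some estimators satisfy $\liminf_p\inf_{\mathcal S_p(\alpha,\beta)}\mathrm{Eff}>0$ for one interval. Then there is $c>0$ such that, for all sufficiently small $\alpha'>0$,*
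$$\limsup_{p\to\infty}\sup_{\Sigma\in\mathcal S_p(\alpha',\beta)}R_1(\Sigma,\widehat\Sigma)/p\ge c/\alpha'^2.$$

Recall that $R_1(\Sigma,\widehat\Sigma_0)/p<1$. In case (2), every estimator that gains order $p$ on one interval is therefore far worse than $\widehat\Sigma_0$ somewhere on another, whether or not it is of ridge type.

**Proof.** (1) Here $K\to\infty$ and $K\log(2+Kp/n)=o(\log n)$. Lemma 1 gives $\mathrm{Var}(\hat a_h)/\beta^{2h}\le n^{-2+o(1)}$ for $h\le K$. Hence
$$\max_{h\le K}|\hat a_h-a_h|/\beta^h\le n^{-1/2}$$
with probability tending to one, uniformly on $\mathcal S_p$. On this event, $\beta\le B\le2\beta\sqrt K$ for large $n$.

Replacing $\hat a_h$ by $a_h$, with $B$ held fixed, changes $\hat b_1$ and $\hat b_2$ by $O(K^22^Kn^{-1/2})=o(1)$. After the replacement, they are the $H_\Sigma$-integrals of partial sums of
$$t^{-1}=B^{-1}\sum_{j\ge0}(1-t/B)^j,\qquad t^{-2}=B^{-2}\sum_{j\ge0}(j+1)(1-t/B)^j.$$
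The tails are $O(K\exp\{-\alpha\sqrt K/(2\beta)\})$ on $[\alpha,\beta]$. Since $\alpha\le\lambda^*\le1/b_1\le a_1$, we get $\hat\lambda_A-\lambda^*\to0$ in probability, uniformly. The convergence also holds in $L^2$, because $0<\hat\lambda_A\le\hat a_1$ and $\mathrm{Var}(\hat a_1)\to0$. The first assertion follows from (2.2). The second follows from the first, Lemma 2 and (2.1).

(2) Pass to a subsequence and fix $k\ge2$ with $n^{k+1}/p^{k-1}\to0$. Along it, $R_1/p\le1-c_0$ on $\mathcal S_p(\alpha,\beta)$ for some $c_0>0$ and all large $p$.

Let $H_1$ be uniform on $[\alpha,\beta]$. Its moment vector is interior to $\mathcal M_k$. There is thus an $\varepsilon_0>0$ such that, for every $\alpha'\in(0,\alpha)$, some $H_2=\varepsilon_0\delta_{\alpha'}+(1-\varepsilon_0)H'$ with $H'\in\mathcal P$ has the same first $k$ moments.

Apply Lemmas 2 and 3 on $[\alpha',\beta]$, with $\varepsilon=1/2$ and $D_1\in\mathcal S_p(\alpha,\beta)$. Since $r(\lambda,H_{D_1})\ge1-2\lambda/\alpha$, we get $E_{D_1}\hat\lambda\ge c_0\alpha/2-o(1)$. By (3.3), the same holds under $D_2$. For $\alpha'<c_0\alpha/4$, Lemma 2 and Jensen's inequality then bound the upper limit below by
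$$\frac{\varepsilon_0}2\Big(\frac{c_0\alpha}{2\alpha'}-1\Big)^2\ge\frac{\varepsilon_0c_0^2\alpha^2}{32\,\alpha'^2}.\qquad■$$

## 4 Extension to the Stein Loss

Let $\psi(x)=x-\log x-1$ for $x>0$, and $\psi(x)=\infty$ otherwise. The Stein loss is the sum of $\psi$ over the eigenvalues of $\widehat\Sigma\Sigma^{-1}$, and we denote its risk by $R_2$. Kubokawa and Inoue treated this loss for $n>p$. Ridge estimators are positive definite, so it remains meaningful for $p>n$.

**Theorem 5** *Under* (A), *Theorem 2 holds for $R_2$, with $r$ replaced by $r_2(\lambda,H)=\int\psi(\lambda/t)\,dH$. If $\tau=0$, then*
$$\lim_{p\to\infty}\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal S_p}\Big\{\frac{R_2(\Sigma,\widehat\Sigma)}p-\min_\lambda r_2(\lambda,H_\Sigma)\Big\}=\psi\Big(\frac{\log\zeta_k}{\zeta_k-1}\Big),\qquad\zeta_k=\coth^2\frac{(k+1)\theta}2.$$

**Proof.** The function $r_2$ is continuous, and it is convex and Lipschitz in $\lambda\in[\alpha,\beta]$. Lemma 2 is proved below for both losses. Also,
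$$\widehat\Sigma(\hat\lambda)\ge w\hat\lambda I,\qquad c_1E\,\mathrm{tr}[V\Sigma^{-1}]\le n,\qquad-p\log w\le n.$$
These give $R_2(\Sigma,\widehat\Sigma(\hat\lambda))\le pE\,r_2(\hat\lambda,H_\Sigma)+2n$, which is the only half of (3.1) that is needed. The proof of Theorem 2 therefore applies.

Next, $r_2(\lambda,H)-\min_\lambda r_2(\lambda,H)=\psi(\lambda b_1(H))$. Let $\zeta$ be the ratio of the largest to the smallest value of $b_1$ on $\mathcal P(m)$. Equating the values of $\psi$ at the two extremes gives
$$\min_\lambda\max_{H\in\mathcal P(m)}\psi(\lambda b_1(H))=\psi\Big(\frac{\log\zeta}{\zeta-1}\Big),$$
read as zero when $\zeta=1$, with a minimizer in $[\alpha,\beta]$. This value increases with $\zeta$, and Section A.4 shows that the maximum of $\zeta$ over $m$ is $\zeta_k$. ■

## 5 An Example of the Statistic $\hat\lambda_Q$

Let $k=2$, for which $\hat\lambda_Q$ is optimal when $n\to\infty$ and $n=o(p^{1/3})$. For interior $m$, the two Radau rules have atoms $c$ and $u=m_1+(m_2-m_1^2)/(m_1-c)$, where $c=\alpha$ for $H_-$ and $c=\beta$ for $H_+$. Direct calculation gives
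$$\frac1{\lambda_\pm}=\frac1c+\frac1u-\frac1{c+u-m_1}.$$

Take $\Sigma=(2^{-|i-j|})$ and $[\alpha,\beta]=[1/3,3]$. The limit of $H_\Sigma$ is the law of $3/(5-4\cos x)$ for a uniform angle $x$. Hence $a_1=1$, $a_2=b_1=5/3$, $b_2=11/3$ and $\lambda^*=5/11$.

The statistics $\widehat\Lambda_1$ and $\widehat\Lambda_2$ of Kubokawa and Inoue estimate $a_1I$ and $(a_2/a_1)I$. With $d=p$ and $p>n\to\infty$, their limiting efficiencies are $-11/25$ and $-55/9$, so both increase the risk.

In contrast, $\lambda_-=4/11$, $\lambda_+=24/35$ and $\lambda_Q=48/101$. The limiting efficiency of $\hat\lambda_Q$ is $1-(23/505)^2\approx0.998$ at this $\Sigma$. It is at least $1-(31/101)^2\approx0.906$ for every spectrum in $[1/3,3]$ with the same two moments. When $n=o(p^{1/3})$, no estimator has a better guarantee in the sense of Theorem 3.

## 6 Concluding Remarks

For well-conditioned covariance matrices with $n\to\infty$ and $p/n\to\infty$, scalar ridge estimators lose nothing to first order under the quadratic loss. Their performance is limited by the number of spectral moments that can be estimated. Theorem 2 and Theorem 4(1) together cover every such growth rate after passage to a subsequence.

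The results assume normality and a fixed interval, and the lower bounds concern the term of order $p$ in the risk. When $p/n$ is bounded, Theorem 4 compares with the oracle ridge only, and nonlinear shrinkage may do better. For $\tau>0$, Corollary 1 identifies the minimax value, but we have no closed form for it.

## A Appendix

The law of $G$ depends only on the eigenvalues of $\Sigma$. In Sections A.1 and A.3 we therefore take $\Sigma=D=\mathrm{diag}(\sigma_1,\ldots,\sigma_p)$ and $X_{i\nu}=\sigma_i^{1/2}z_{i\nu}$, where the $z_{i\nu}$ are independent standard normal variables.

### A.1 Evaluations of moments

**Lemma 5** *Let $A_1,\ldots,A_h$ be independent copies of $zz'-I_q$, where $z\sim\mathcal N_q(0,I)$. For $e\in\{1,\ldots,q\}^h$, put $y_e=\prod_l(A_l)_{e_le_{l+1}}$, with $e_{h+1}=e_1$. If $|c_e|\le1$, then*
$$E\Big(\sum_ec_ey_e\Big)^2\le2(q+1)^h.$$
*If $h\ge3$ is fixed and $c_e=0$ whenever the entries of $e$ are distinct, the left side is $O(q^{h-1})$.*

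**Proof.** Since $E[A_{ab}A_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, every $E[y_ey_{e'}]$ is nonnegative. Their sum is the trace of the $h$-th power of the linear map $B\mapsto\mathrm{tr}[B]I+B'$. This map has one eigenvalue $q+1$, and its other eigenvalues are $\pm1$. The sum is thus $2q$ for $h=1$ and at most $(q+1)^h+q^2$ for $h\ge2$, which proves the first bound. The terms with $e=e'$ and distinct entries contribute $(q)_h$. Subtracting them gives the second bound. ■

**Proof of Lemma 1.** Let $A_\nu=D^{-1/2}x_\nu x_\nu'D^{-1/2}-I_p$. The summand in $\hat a_j$ is
$$\mathrm{tr}[(I+A_{\nu_1})D\cdots(I+A_{\nu_j})D].$$
Expand this product. The terms without any $A_\nu$ give $a_j$. The terms with $h\ge1$ such factors form $\binom jh$ averages, over distinct indices, of expressions
$$p^{-1}\mathrm{tr}[A_{\nu_1}D^{g_1}\cdots A_{\nu_h}D^{g_h}],\qquad g_1+\cdots+g_h=j.$$
These expressions have mean zero, and they are orthogonal for different index sets. Lemma 5 with $q=p$ gives
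$$\mathrm{Var}(\hat a_j)\le\frac{2\beta^{2j}}{p^2}\sum_{h=1}^j\binom jh^2\binom nh^{-1}(p+1)^h.$$
Part (1) follows from $\binom jh/\binom nh\le(j/n)^h$.

For (2), let $j=\ell=k+1$. The terms with $h<\ell$ have variance $O(n/p)$. In the term $h=\ell$, the part with a repeated coordinate index has variance $O(1/p)$ by Lemma 5. Hence, in $L^2$ and uniformly on $\mathcal S_p$,
$$\hat a_\ell-a_\ell=S+o(1),\qquad S=\frac{2\ell}{p\,(n)_\ell}\sum_C\prod_{i\in C}\sigma_i\prod_{(i,\nu)\in C}z_{i\nu}.\tag{A.1}$$
Here $C$ runs over the cycles of length $2\ell$ in the complete bipartite graph on coordinates $i$ and observations $\nu$. Different cycles give orthogonal terms, so $\mathrm{Var}(S)=2\ell a_2^\ell/\tau+o(1)$.

For a fixed integer $s$, the moment $ES^s$ is a sum over $s$-tuples of cycles in which each edge used appears at least twice. Each term is $O((np)^{-s\ell/2})$, since $pn^\ell\asymp(np)^{\ell/2}$. Every vertex used lies in at least two of the cycles, so at most $s\ell/2$ vertices are used on each side. Tuples using fewer on either side contribute $O(1/n)$ in total.

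In the remaining tuples, every vertex used lies in exactly two cycles. These two share both edges at that vertex, and following the edges shows that they coincide. Such a tuple therefore consists of vertex-disjoint pairs of identical cycles. It follows that $ES^s=o(1)$ for odd $s$, and $ES^s=(s-1)!!\,\mathrm{Var}(S)^{s/2}+o(1)$ for even $s$. The method of moments proves (2). ■

### A.2 Reduction to a scalar statistic

**Proof of Lemma 2.** Both losses have the form $\sum_i\psi(\ell_i)$, where the $\ell_i$ are the eigenvalues of $\widehat\Sigma\Sigma^{-1}$ and $\psi(x)=(x-1)^2$ in the quadratic case. Both are convex in $\widehat\Sigma$. Using Haar probability measure, put
$$\overline\Sigma(X)=\int O'\widehat\Sigma(OX)O\,dO.$$
Set $\overline\Sigma=I$ on the invariant set where this integral does not converge absolutely. That set is null whenever the left side of the lemma is finite. By Jensen's inequality, the risk of $\overline\Sigma$ at $\Sigma$ is at most that left side.

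We have $\overline\Sigma(OX)=O\overline\Sigma(X)O'$. Thus $\overline\Sigma(X)$ commutes with every orthogonal matrix that fixes the columns of $X$, and so it acts as a scalar $\lambda_0$ on their orthogonal complement. This scalar is invariant under $X\mapsto OX$, hence a function of $G$.

The matrices $\Sigma^{-1/2}\overline\Sigma\Sigma^{-1/2}$ and $\lambda_0\Sigma^{-1}$ differ by a matrix of rank at most $n$. By interlacing, their numbers of eigenvalues in any interval differ by at most $2n$. The sublevel sets of $\psi$ are intervals, so the loss of $\overline\Sigma$ is at least
$$\int_0^\infty\big(\#\{i:\psi(\lambda_0/\sigma_i)>y\}-2n\big)_+\,dy,$$
where the $\sigma_i$ are the eigenvalues of $\Sigma$.

Let $\hat\lambda$ be the point of $[\alpha,\beta]$ nearest to $\lambda_0$. Replacing $\lambda_0$ by $\hat\lambda$ increases none of the values $\psi(\lambda_0/\sigma_i)$. The integral is therefore at least $p\,r(\hat\lambda,H_\Sigma)-2n\max_{[\alpha/\beta,\beta/\alpha]}\psi$, with $r_2$ in place of $r$ for the Stein loss. ■

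### A.3 The information in the Gram matrix

**Proof of Lemma 3.** We join $D_1$ to $D_j$ by a path on which $k$ moments are constant, and compute the score of $G$ along it.

*Step 1: the path.* For each $j$, fix a sequence $(t_{ji})_{i\ge1}$ in the support of $H_j$ whose empirical distributions converge to $H_j$. Reserve the last $kp_0$ coordinates, where $p_0=\lfloor\varepsilon p/k\rfloor$, and split them into blocks $B_1,\ldots,B_k$ of size $p_0$. All entries in $B_l$ will have a common value $u_l(s)$.

Split the other coordinates into $M$ consecutive groups whose sizes differ by at most one. During the time interval $h-1\le s\le h$, move the entries $\sigma_i(s)$ of the $h$-th group linearly from $t_{1i}$ to $t_{ji}$. For fixed $M$, each group has limiting distribution $H_1$ before its move and $H_j$ after it. Thus, uniformly in $s$ and for $l\le k$,
$$\Big|p^{-1}\sum_{i\le p-kp_0}\sigma_i(s)^l-(1-\varepsilon)m_l\Big|\le\beta^l/M+o(1).$$
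At $s=0$ and $s=M$, the left side is $o(1)$.

The map from $(u_1,\ldots,u_k)$ to its first $k$ power sums has a nonzero Vandermonde Jacobian at the atoms of $U$. Fix $M$ large. For large $p$, the inverse function theorem gives values $u_l(s)\in(\alpha,\beta)$ such that
$$\boldsymbol a(H_{D(s)})=\boldsymbol a(H_1^\varepsilon)\qquad(0\le s\le M).$$
The path $D(s)$ is continuous and piecewise smooth, with $\dot\sigma_i=O(1)$ uniformly. At both ends the $u_l$ converge to the atoms of $U$, and $D(0)$ does not depend on $j$. Take $D_1=D(0)$ and $D_j=D(M)$. This also proves the last sentence of the lemma. Along the path,
$$\sum_i\dot\sigma_i\sigma_i^h=0\qquad(0\le h\le k-1).\tag{A.2}$$

*Step 2: conditional expectations.* Let $z_i=(z_{i1},\ldots,z_{in})'$, so that $G=\sum_i\sigma_iz_iz_i'$. For a tuple $I=(i_1,\ldots,i_h)$ of distinct coordinates, put
$$\xi_I=\mathrm{tr}\prod_{l=1}^h\frac{z_{i_l}z_{i_l}'-I_n}{\sigma_{i_l}},\qquad\bar\xi_I=E[\xi_I\mid G].$$
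Variables $\xi_I$ with different index sets are orthogonal. For sums over $h$-tuples with $h$ fixed, Lemma 5 with $q=n$ gives
$$E\Big(\sum_Ic_I\bar\xi_I\Big)^2\le E\Big(\sum_Ic_I\xi_I\Big)^2\le C(np)^h\max_Ic_I^2.\tag{A.3}$$

For symmetric $\Theta\le0$, let $e_\Theta=\exp(\mathrm{tr}[\Theta G]/2)$ and $F(x)=\Theta(I_n-x\Theta)^{-1}$. Under the law tilted by $e_\Theta$, the $z_i$ are independent $\mathcal N_n(0,(I_n-\sigma_i\Theta)^{-1})$ vectors. Hence
$$E[\xi_Ie_\Theta]=E[e_\Theta]\,\mathrm{tr}\prod_{i\in I}F(\sigma_i).\tag{A.4}$$
By uniqueness of Laplace transforms, any linear relation among these traces that holds for all $\Theta$ also holds among the $\bar\xi_I$. The matrices $F(x)$ commute and satisfy $F(x)-F(y)=(x-y)F(x)F(y)$. Therefore $\bar\xi_I$ is symmetric in its indices, and
$$\bar\xi_{(i,I)}-\bar\xi_{(i',I)}=(\sigma_i-\sigma_{i'})\,\bar\xi_{(i,i',I)}.\tag{A.5}$$

*Step 3: the score.* Differentiating the normal density of $X$ gives, for bounded measurable $f$,
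$$\frac d{ds}E_{D(s)}f(G)=E_{D(s)}[f(G)L_s],\qquad L_s=\frac12\sum_i\dot\sigma_i\bar\xi_{(i)}.\tag{A.6}$$
Let $\pi(x)=\prod_{l=1}^k(x-u_l)$. Iterating the identity for $F$ gives Newton's formula
$$F(x)=\sum_{h=1}^k\Big\{\prod_{l<h}(x-u_l)\Big\}F(u_1)\cdots F(u_h)+\pi(x)F(x)F(u_1)\cdots F(u_k).$$
The sum over $h$ is a polynomial of degree at most $k-1$ in $x$. By (A.2), it contributes nothing to $\sum_i\dot\sigma_iF(\sigma_i)$. Moreover, $\pi(\sigma_i)=0$ on the reserved coordinates. Using (A.4) and averaging over $B_1\times\cdots\times B_k$, we obtain
$$L_s=\frac12\sum_Ic_I\bar\xi_I.$$
The sum is over $(k+1)$-tuples. Here $c_I=\dot\sigma_i\pi(\sigma_i)/p_0^k$ when $I=(i,i_1,\ldots,i_k)$ with $i$ unreserved and $i_l\in B_l$, and $c_I=0$ otherwise. Thus $c_I=O(p^{-k})$ and, by (A.2) again,
$$\bar c:=\sum_Ic_I=\sum_i\dot\sigma_i\sigma_i^k=\frac{p\,\dot a_{k+1}}{k+1}.$$
By (A.3), $EL_s^2=O(n^{k+1}/p^{k-1})$ uniformly in $s$. If $\tau=0$, integrating (A.6) over $[0,M]$ proves (3.3).

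*Step 4: the case $\tau>0$.* For every $(k+1)$-tuple of distinct coordinates, put $c_I'=p^{-k}\prod_{i\in I}\sigma_i^2$. Then $\bar c':=\sum_Ic_I'=pa_2^{k+1}\{1+O(1/p)\}$, and
$$\bar c'\sum_Ic_I\bar\xi_I-\bar c\sum_Ic_I'\bar\xi_I=\sum_{I,I'}c_Ic'_{I'}(\bar\xi_I-\bar\xi_{I'}).\tag{A.7}$$
If $I$ and $I'$ are disjoint, changing one index at a time by (A.5) gives
$$\bar\xi_I-\bar\xi_{I'}=\sum_{l=1}^{k+1}(\sigma_{i_l}-\sigma_{i_l'})\,\bar\xi_{(i_1',\ldots,i_l',\,i_l,\ldots,i_{k+1})}.$$
A given $(k+2)$-tuple arises in this way from $O(p^k)$ pairs. For the pairs that are not disjoint, note that a given $(k+1)$-tuple meets only $O(p^k)$ others. Hence (A.7) is a linear combination of variables $\bar\xi$ with $k+1$ or $k+2$ indices, with coefficients $O(p^{-k})$. After division by $\bar c'$, its second moment is $O(n^{k+2}/p^k)=o(1)$ by (A.3).

Next expand the traces in $\sum_Ic_I'\xi_I$. By Lemma 5, the terms with a repeated observation index have total second moment $O(n^k/p^{k-1})=o(1)$. The other terms add up to $p^{1-k}(n)_{k+1}S$, with $S$ as in (A.1). So this sum equals $\tau(\hat a_{k+1}-a_{k+1})+o(1)$ in $L^2$. The same holds for its conditional expectation, because $\hat a_{k+1}$ is a function of $G$.

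Since $k\ge2$, the moment $a_2$ is constant along the path. Write $\mu_s=\mu(H_{D(s)})$. We have shown that, in $L^2$ and uniformly in $s$,
$$L_s=\frac{\tau\,\dot a_{k+1}}{2(k+1)a_2^{k+1}}(\hat a_{k+1}-a_{k+1})+o(1)=\dot\mu_s(Y-\mu_s)+o(1).$$
It follows from (A.6) that
$$\frac d{ds}E_{D(s)}\Big[\frac{f_p}{\varphi(Y-\mu_s)}\Big]=E_{D(s)}\Big[\frac{f_p}{\varphi(Y-\mu_s)}\{L_s-\dot\mu_s(Y-\mu_s)\}\Big]=o(1),$$
since the ratio is uniformly bounded. The values of $\mu_s$ at the two ends converge to $\mu(H_1^\varepsilon)$ and $\mu(H_j^\varepsilon)$. Integration over $[0,M]$ proves (3.3). ■

### A.4 Quadrature and Chebyshev bounds

**Proof of Lemma 4.** The inequalities are trivial at boundary points, so let $m$ be interior. Fix one of $H_\pm$, let $\lambda$ be its value of $\lambda^*$, and list its atoms as $t_0,\ldots,t_k$, with interior atoms repeated. Put
$$\omega(t)=\prod_i(1-t/t_i),\qquad s=\sum_i1/t_i.$$
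On $[\alpha,\beta]$ we have $\omega\ge0$ for $H_+$ and $\omega\le0$ for $H_-$. Since $\omega(t)=1-st+O(t^2)$, there is a polynomial $P$ of degree at most $k$ with
$$t^{-1}-\lambda t^{-2}=P(t)+\omega(t)\{(1-\lambda s)t-\lambda\}t^{-2}.\tag{A.8}$$
Integrating against the chosen rule shows that $P$ has integral zero under it, and hence under every $H\in\mathcal P(m)$. The number $\lambda$ is a weighted mean of the atoms, so $\lambda s\ge1$ and the expression in braces is negative. Integrating (A.8) against $H$ now gives
$$b_1(H)-\lambda_+b_2(H)\le0\le b_1(H)-\lambda_-b_2(H),$$
which proves the inequalities.

The coefficients of $P$ are bounded in terms of $k$, $\alpha$ and $\beta$. Integrating (A.8) against members of $\mathcal P(m')$ therefore gives
$$\lambda_+(m')\le\lambda_+(m)+C|m-m'|,\qquad\lambda_-(m')\ge\lambda_-(m)-C|m-m'|.$$
So $\lambda_\pm$ are Lipschitz on the interior. They are continuous at each boundary point $m$, because $\mathcal P$ is compact and $\mathcal P(m)$ has one element. Hence they are Lipschitz on $\mathcal M_k$. ■

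For the rest of this section, put $N=k+1$ and $c=(\beta-\alpha)/2$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$Q_j(t)=T_j(\cosh\theta-t/c)/\cosh j\theta.$$
Then $Q_j(0)=1$ and $\|Q_j\|=1/\cosh j\theta$, where $\|\cdot\|$ is the maximum norm on $[\alpha,\beta]$.

Let $H^0$ and $H^1$ be the laws of $c(\cosh\theta-\cos x)$, where $x$ is uniform on the even and the odd multiples of $\pi/N$ in $[0,2\pi)$, respectively. Their first $k$ moments agree, because both grids integrate trigonometric polynomials of degree less than $N$ exactly. The Fourier series
$$\frac{\sinh\theta}{\cosh\theta-\cos x}=1+2\sum_{j\ge1}e^{-j\theta}\cos jx$$
and differentiation in $\theta$ give
$$b_1=\frac{\{\coth(N\theta/2)\}^{\pm1}}{c\sinh\theta},\qquad\frac{b_2}{b_1}=\frac{\coth\theta\pm N/\sinh N\theta}{c\sinh\theta},\tag{A.9}$$
with the upper sign for $H^0$ and the lower sign for $H^1$.

**The maximal ratio in Theorem 5.** The polynomial $(Q_N-1)/t$ has degree $k$. For $H,H'\in\mathcal P(m)$, it follows that
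$$b_1(H)-b_1(H')=\int\frac{Q_N(t)}t\,d(H-H')\le\frac{b_1(H)+b_1(H')}{\cosh N\theta}.$$
Thus $b_1(H)/b_1(H')\le\coth^2(N\theta/2)$. By (A.9), equality holds for $H^0$ and $H^1$. ■

**Proof of Theorem 3(3).** The bound $\eta_k\ge\chi_k$ follows from (A.9) and Lemma 4.

For the upper bound we use the Markov–Krein representation. Let $H\in\mathcal P(m)$ have finitely many atoms $t_1<\cdots<t_h$. Its Stieltjes transform has one zero $y_i$ in each interval $(t_i,t_{i+1})$. With $y_h=\beta$ and $E_H=\bigcup_i[t_i,y_i]$, factorization gives
$$\log\Big\{(\beta-z)\int\frac{dH(t)}{t-z}\Big\}=\int_{E_H}\frac{dt}{t-z}\qquad(z<\alpha).$$
Expansion at infinity shows that $m$ determines $\int_{E_H}t^j\,dt$ for $0\le j\le k-1$. Differentiation at $z=0$ gives
$$\int_{E_H}t^{-2}\,dt=\frac1{\lambda^*(H)}-\frac1\beta\le\frac{1-\alpha/\beta}{\lambda^*(H)}.$$
Let $P$ have degree at most $N$, with $P(0)=1$ and $P'(0)=0$. Then $(P-1)/t^2$ is a polynomial of degree at most $k-1$, so
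$$\frac1{\lambda_-}-\frac1{\lambda_+}=\Big(\int_{E_{H_-}}-\int_{E_{H_+}}\Big)\frac{P(t)}{t^2}\,dt\le\Big(1-\frac\alpha\beta\Big)\|P\|\Big(\frac1{\lambda_-}+\frac1{\lambda_+}\Big).$$
Hence $\eta_k\le(1-\alpha/\beta)\|P\|$.

Put $g_l=l\tanh l\theta$, which is proportional to $Q_l'(0)$. For $1\le j\le N$, take
$$P=\frac{g_NQ_{N-j}-g_{N-j}Q_N}{g_N-g_{N-j}}.$$
Since $g_{N-j}/g_N\le(N-j)/N$, we have $\|P\|\le2Ne^{j\theta}/(j\sinh N\theta)$. Using $1-\alpha/\beta=2/(1+\cosh\theta)$, we get
$$\frac{\eta_k}{\chi_k}\le\frac2{1+\cosh\theta}\cdot\frac{2e^{j\theta}}{j\tanh\theta}.$$
If $\theta\ge1$, take $j=1$, and the right side is at most $8/(1-e^{-2})<10$. If $1/N\le\theta<1$, take $j=\lceil1/\theta\rceil$. Then $1\le j\theta<2$, and the right side is at most $e^2/\tanh1<10$. If $\theta<1/N$, then $\chi_k\ge\tanh1/\sinh1>1/10$, while $\eta_k\le1$. ■
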